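# LAW INVARIANCE OF UNCERTAINTY SETS: A SHORT PROOF AND THE ROLE OF ATOMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Shapiro asserts, for every probability space, that a law invariant set of densities has a law invariant worst case functional, and that the converse holds for convex weakly* closed sets. In this generality both assertions are false, already on a space with three points. We give a short proof of both under the condition that events of equal probability contain equally many atoms of each mass. The condition covers all nonatomic spaces. It is also necessary for the first assertion, so the proof applies on every space where the theorem is true. No rearrangement inequality is used.

**Key words.** Law invariance, uncertainty sets, coherent risk measures, distributionally robust optimization, atoms

**AMS subject classifications.** 90C15, 90C47, 91B30

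## 1. Introduction.

Consider the worst case expectation

$$\rho(Z)=\rho_{\mathfrak A}(Z):=\sup_{\zeta\in\mathfrak A}\langle\zeta,Z\rangle,\qquad \langle\zeta,Z\rangle:=\int_\Omega\zeta Z\,dP, \tag{1.1}$$

on a probability space $(\Omega,\mathcal F,P)$. Here $Z$ ranges over $\mathcal Z:=L_p(\Omega,\mathcal F,P)$, $p\in[1,\infty]$, and the *uncertainty set* $\mathfrak A$ is a nonempty set of probability densities in $\mathcal Z^*:=L_q(\Omega,\mathcal F,P)$, $1/p+1/q=1$. The set $\mathfrak A$ may be unbounded, and $\rho$ may take the value $+\infty$. Such functionals are the objectives of distributionally robust stochastic programs.

The main theorem of Shapiro [9, Theorem 3] relates law invariance of $\rho$ to law invariance of $\mathfrak A$. For nonatomic $P$ it is derived from the formula

$$\sup\big\{\langle\eta,Z\rangle:\ \eta\text{ has the same law as }\zeta\big\}=\int_0^1F_\zeta^{-1}(t)F_Z^{-1}(t)\,dt, \tag{1.2}$$

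where $F^{-1}$ denotes a quantile function (see [5, section 4.5]). This is the standard route in the subject, and the recent optimal transport treatment [3] also passes through it. The work lies in (1.2), which requires the Hardy–Littlewood inequality and the construction of a rearrangement of $\zeta$ comonotone with $Z$. The corresponding classical theory is set on nonatomic spaces and on purely atomic spaces with equal atoms [2, Chapter 2]. For finite uniform spaces a permutation argument suffices (e.g., [10, section EC.7]).

In [9] the theorem is claimed for all probability spaces. *That claim is false*, and we give counterexamples to both of its parts. We prove the theorem, with no further restriction on $p$, $\mathfrak A$ or $\rho$, on exactly those spaces where it holds. The simplification is that the supremum in (1.2) need not be computed or attained. It is enough to round one random variable and to copy the other on each of the resulting level sets.

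Matching small level sets is a familiar device. It is used to show that equally distributed variables on a standard nonatomic space are approximately related by a measure preserving transformation (cf. [6], [4, Lemma 5.23]). Our Lemma 3 can also be seen as an approximate form of the transfer theorem [7, Theorem 6.10]. We use neither result. Conditions on atoms related to ours appear in Pichler and Shapiro [8, Example 2], in connection with Kusuoka representations, and in [9, Remark 2.2]. We are not aware of an earlier statement of the counterexamples or of the exact condition.

Section 2 contains the proof. Section 3 gives the counterexamples, shows that the condition on atoms is necessary, and states a modified theorem that holds on every space.

Throughout, events and random variables are identified up to null sets, and $\mathbb E$ is expectation under $P$. We write $X\sim X'$ if $X$ and $X'$ have the same law. An *atom* is an event of positive probability (its *mass*) that cannot be split into two events of positive probability. Distinct atoms are disjoint, so only finitely many have mass above a given positive number. Every random variable is constant on each atom. By $n_m(A)$ we denote the number of atoms of mass $m$ contained in the event $A$. Two textbook facts are used.

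- **(F1)** A nonatomic probability space carries a random variable with any prescribed law on $\mathbb R$ (e.g., [5, Appendix A.3]).
- **(F2)** If $\mathfrak A$ is convex and weakly* closed, and $\zeta\in\mathcal Z^*$ satisfies $\langle\zeta,Z\rangle\le\rho_{\mathfrak A}(Z)$ for all $Z\in\mathcal Z$, then $\zeta\in\mathfrak A$. This is the separation theorem (e.g., [1, Chapter 5]).

The weak* topology means $\sigma(\mathcal Z^*,\mathcal Z)$. For $p=\infty$ it is the weak topology of $L_1$.

## 2. Law invariance.

**Definition 1.** *The functional $\rho$ is* law invariant *if $\rho(Z)=\rho(Z')$ whenever $Z,Z'\in\mathcal Z$ and $Z\sim Z'$. The set $\mathfrak A$ is* law invariant *if, together with each of its elements $\zeta$, it contains every $\zeta'\sim\zeta$.*

We impose the following condition on the probability space.

**(H)** If $P(A)=P(B)$, then $n_m(A)=n_m(B)$ for all $m>0$.

It holds trivially when $P$ is nonatomic.

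**Theorem 2.** *Suppose that condition* (H) *holds.*

(i) *If $\mathfrak A$ is law invariant, then so is $\rho_{\mathfrak A}$.*

(ii) *If $\rho_{\mathfrak A}$ is law invariant and $\mathfrak A$ is convex and weakly\* closed, then $\mathfrak A$ is law invariant.*

Both parts come from one lemma.

**Lemma 3.** *Suppose that condition* (H) *holds. Let $X\sim X'$ belong to one of the spaces $\mathcal Z,\mathcal Z^*$, let $Y$ belong to the other, and let $\varepsilon>0$. Then there is $Y'\sim Y$ such that*

$$\big|\mathbb E[XY]-\mathbb E[X'Y']\big|\le2\varepsilon\,\mathbb E|Y|. \tag{2.1}$$

*Proof.* Round down to $X_\varepsilon:=\varepsilon\lfloor X/\varepsilon\rfloor$ and $X'_\varepsilon:=\varepsilon\lfloor X'/\varepsilon\rfloor$. For each integer $k$, the events $A_k:=\{X_\varepsilon=k\varepsilon\}$ and $B_k:=\{X'_\varepsilon=k\varepsilon\}$ have equal probability. Ignoring null events, define $Y'$ on $B_k$ so that its conditional law given $B_k$ is the conditional law of $Y$ given $A_k$.

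For nonatomic $P$ this is possible by (F1), applied to $P(\,\cdot\mid B_k)$. In general, use (H) to pair the atoms of $B_k$ with the atoms of $A_k$, preserving mass, and give $Y'$ on each atom the value of $Y$ on its partner. The remaining parts of $A_k$ and $B_k$ have equal probability and no atoms, so (F1) applies to them.

The pairs $(X_\varepsilon,Y)$ and $(X'_\varepsilon,Y')$ now have the same joint law. Hence $Y'\sim Y$ and $\mathbb E[X_\varepsilon Y]=\mathbb E[X'_\varepsilon Y']$, the products being integrable by Hölder's inequality. Undoing the rounding changes each side by at most $\varepsilon\,\mathbb E|Y|$. ∎

*Proof of Theorem 2.* (i) Let $Z\sim Z'$ in $\mathcal Z$, $\zeta\in\mathfrak A$ and $\varepsilon>0$. Lemma 3 with $(X,X',Y)=(Z,Z',\zeta)$ gives $\zeta'\sim\zeta$, which therefore lies in $\mathfrak A$, such that

$$\langle\zeta,Z\rangle\le\langle\zeta',Z'\rangle+2\varepsilon\le\rho(Z')+2\varepsilon .$$

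Thus $\rho(Z)\le\rho(Z')$, and equality follows by symmetry.

(ii) Let $\zeta\in\mathfrak A$, $\zeta'\sim\zeta$, $Z\in\mathcal Z$ and $\varepsilon>0$. Lemma 3 with $(X,X',Y)=(\zeta',\zeta,Z)$ gives $Z'\sim Z$ such that

$$\langle\zeta',Z\rangle-2\varepsilon\,\mathbb E|Z|\le\langle\zeta,Z'\rangle\le\rho(Z')=\rho(Z).$$

Thus $\langle\zeta',Z\rangle\le\rho(Z)$ for all $Z\in\mathcal Z$, and $\zeta'\in\mathfrak A$ by (F2). ∎

REMARK 2.1. Besides nonatomic spaces, condition (H) covers finite uniform spaces and discrete spaces in which distinct events have distinct probabilities. It also covers some mixed spaces, such as an atom of mass $2/3$ together with a nonatomic part.

Formula (1.2) can fail under (H), so the usual argument does not give Theorem 2. For instance, take two points with probabilities $1/3$ and $2/3$, and let $\zeta=(3,0)$ and $Z=(0,1)$. Then the left side of (1.2) is $0$ and the right side is $1$.

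## 3. Spaces with atoms.

We now examine what happens without condition (H).

### 3.1. Counterexamples.

Let $\Omega=\{\omega_1,\omega_2,\omega_3\}$ with probabilities $1/2,\,1/3,\,1/6$, and write random variables as vectors. The only two distinct events of equal probability are $\{\omega_1\}$ and $\{\omega_2,\omega_3\}$.

If $X\sim X'$ and $X\ne X'$, then for some $t$ the events $\{X=t\}$ and $\{X'=t\}$ differ, so they are these two events. Comparing the remaining values, we find that

$$\{X,X'\}=\{(t,s,s),\,(s,t,t)\}\quad\text{for some } s\neq t. \tag{3.1}$$

EXAMPLE 3.1 (Assertion (i) fails). Let $\mathfrak A$ consist of the single density $\zeta=(0,1,4)$. This set is convex and closed. It is law invariant by (3.1), since $\zeta$ takes three different values. The variables $Z=(1,0,0)$ and $Z'=(0,1,1)$ have the same law, but $\rho(Z)=0$ and $\rho(Z')=1$.

EXAMPLE 3.2 (Assertion (ii) fails). Let $\mathfrak A$ be the convex closed set of all densities vanishing at $\omega_3$. Then $\rho(Z)=\max\{Z(\omega_1),Z(\omega_2)\}$. This equals $\max\{s,t\}$ at both vectors in (3.1), so $\rho$ is law invariant. However, $(2,0,0)\in\mathfrak A$, while $(0,2,2)$ has the same law and is not in $\mathfrak A$.

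REMARK 3.1. The faulty step in [9] is equation (2.7), in the proof of Lemma 5. It asserts that the left side of (1.2) is unchanged when the space is replaced by its product with $[0,1]$. The argument takes the conditional expectation of a rearrangement of $\zeta$ on the product space, but this conditional expectation need not have the law of $\zeta$. For $\zeta$ and $Z$ of Example 3.1, the supremum is $0$ on the original space and $1$ on the product.

### 3.2. Necessity of condition (H).

**Theorem 4.** *If condition* (H) *fails, then there is a law invariant set $\mathfrak A$ of uniformly bounded densities such that $\rho_{\mathfrak A}$ is not law invariant. Consequently, for each $p\in[1,\infty]$, assertions* (i) *and* (ii) *both hold for all uncertainty sets if and only if the space satisfies* (H).

*Proof.* Let $P(A)=P(B)$ and $n_m(A)\ne n_m(B)$, with $m$ the largest mass at which the counts for $A$ and $B$ differ. Let $D$ be the union of all atoms of mass at least $m$, and let $C:=\Omega\setminus D$. Then

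$$P(A\cap D)-P(B\cap D)=m\big(n_m(A)-n_m(B)\big)\ne0,$$

so $P(A\cap C)\ne P(B\cap C)$. Interchanging $A$ and $B$ if necessary, choose $\delta>0$ with

$$(1+\delta)P(B\cap C)<P(A\cap C).$$

Partition $C$ into at most countably many events of probability less than $m$: take its atoms, and split its nonatomic part by (F1). Let $V$ vanish on $D$ and take pairwise different constant values in $[1,1+\delta]$ on these events. Put $v:=\mathbb E[V]>0$ and $\mathfrak A:=\{W/v:W\sim V\}$. This is a law invariant set of uniformly bounded densities.

Let $W\sim V$. It takes each nonzero value with probability less than $m$ and is constant on atoms, so it vanishes on $D$. Since $P(W=0)=P(D)$, it follows that $1\le W\le1+\delta$ on $C$. Therefore

$$v\,\rho(\mathbf 1_B)\le(1+\delta)P(B\cap C)<P(A\cap C)\le v\,\rho(\mathbf 1_A),$$

although $\mathbf 1_A\sim\mathbf 1_B$. The last statement follows by combining this with Theorem 2. ∎

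The set constructed above need not be convex, and assertion (i) does not require it to be. We do not classify the spaces on which (ii) alone holds, or on which (i) holds for convex sets only.

### 3.3. A version for arbitrary spaces.

Condition (H) can be dropped if equality in law is replaced by a finer relation. Let $\mu(\omega)$ be the mass of the atom containing $\omega$, with $\mu:=0$ outside the atoms. Write $X\approx X'$ if $(X,\mu)$ and $(X',\mu)$ have the same joint law. Under (H) the relations $\approx$ and $\sim$ coincide, as is seen by applying (H) to the events $\{X\le z\}$ and $\{X'\le z\}$.

**Proposition 5.** *If $\sim$ is replaced by $\approx$ in Definition 1, then assertions* (i) *and* (ii) *of Theorem 2 hold on every probability space.*

*Proof.* In Lemma 3, condition (H) served only to ensure that $n_m(A_k)=n_m(B_k)$. If $X\approx X'$, this is automatic, because

$$m\,n_m(A_k)=P(A_k\cap\{\mu=m\})=P(B_k\cap\{\mu=m\})=m\,n_m(B_k).$$

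The construction matches atoms with atoms of the same mass, and nonatomic parts with nonatomic parts, so it yields $Y'\approx Y$. The proof of Theorem 2 now applies with $\approx$ in place of $\sim$. ∎
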